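# Almost sure $L_1$-convergence of the resampled convolution filter: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi and Vila showed that their resampled convolution filter converges almost surely in $L_1$ to the optimal filter, at each fixed time. We prove this from one exponential inequality and Scheffé's lemma, with no coupling and no auxiliary filter. We assume bounded nonnegative kernels, a bounded likelihood, and bandwidths with $h_n\to0$ and $nh_n^{d+q}/\log n\to\infty$. The additional bandwidth condition of the original theorem is not needed. Convergence holds for almost every observation sequence. For a prescribed sequence it holds under the positivity and continuity conditions used in the original proof. One of these is missing from the original statement, and we show that it cannot simply be omitted.

## 1. Introduction

The convolution filters of (Rossi & Vila, 2006) estimate the hidden state of a dynamical system whose likelihood cannot be evaluated. Each particle carries a simulated observation, and a kernel measures how close this is to the real one. The main result of that paper, its Theorem 5.1, concerns the Resampled-Convolution Filter (R-CF). It states that the estimated density converges almost surely in $L_1$ to the density of the optimal filter.

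The difficulty is that the particles are drawn from the previous estimate and not from the previous optimal filter. Rossi and Vila deal with it by a coupling borrowed from (Devroye, 1987). They build a virtual sample from the optimal filter, apply to it their theorem on the filter without resampling, and then estimate the contribution of the random set of particles on which the two samples differ. This last step takes fourth-moment computations, Hoeffding's inequality and an additional condition on $nh_n^{2q}$.

We know of no other proof of this theorem. Pointwise convergence of the R-CF is studied in (Vila, 2012). For a related filter, which does not smooth the state, (Calvet & Czellar, 2011) prove mean square convergence on bounded test functions. When the likelihood is available, convergence in total variation is treated in (LeGland & Oudjane, 2004), (Künsch, 2005) and (Crisan & Míguez, 2014).

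The proof given here compares the unnormalized estimate with its own conditional mean. This mean is the image of the previous estimate under a linear operator whose $L_1$-norm is at most the bound on the likelihood, so it converges in $L_1$ by induction. A multiplicative Chernoff bound then shows that, at each point, the estimate follows its mean, however large that mean may be. Scheffé's lemma finishes the argument.

The ingredients are classical. Separating a propagated error from a sampling error is standard for particle filters; see (Künsch, 2005, Section 4.1). The exponential bound goes back to (Chernoff, 1952). Passing from pointwise to $L_1$-convergence by the theorems of Fubini and Scheffé is the idea of (Glick, 1974), which Rossi and Vila use for the filter without resampling. Our contribution is to combine them so that they apply directly to the actual particles. The convergence rates of Rossi and Vila are separate results and are not considered.

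Section 2 fixes the model. Section 3 recalls the filter, states the results and compares their hypotheses with the original ones. Appendix A contains the two lemmas we use and Appendix B the proofs. The proof of the main theorem consists of Lemma A.2 and Section B.1.

## 2. The filtering context

The state $x_t\in\mathbb R^d$ and the observation $y_t\in\mathbb R^q$ satisfy

$$
x_t=f_t(x_{t-1},\varepsilon_t),\qquad y_t=g_t(x_t,\eta_t),\qquad t\ge1. \tag{1}
$$

Here $f_t$ and $g_t$ are Borel functions, the variables $x_0,\varepsilon_1,\eta_1,\varepsilon_2,\dots$ are independent, and $x_0$ has a density $p_0$. Let $Q_t(\xi,\cdot)$ be the law of $f_t(\xi,\varepsilon_t)$. For $p\in L_1(\mathbb R^d)$, put $pQ_t=\int p(\xi)Q_t(\xi,\cdot)\,d\xi$. We write $\|\cdot\|$ for the norm of $L_1(\mathbb R^d)$.

As in (Rossi & Vila, 2006), the following densities are assumed to exist. They are taken Borel in all their arguments.

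- The likelihood $\ell_t(y|x)$ is the density of $g_t(x,\eta_t)$.
- The predictive density $r_t(x,y)$ is the density of $(x_t,y_t)$ given $y_{1:t-1}$. Its second marginal is $s_t(y)=\int r_t(x,y)\,dx$.

These densities and the optimal filter $p_t=p(\cdot\,|y_{1:t})$ are linked by the Bayes recursion

$$
r_t(x,y)\,dx\,dy=(p_{t-1}Q_t)(dx)\,\ell_t(y|x)\,dy,\qquad p_t(x)=\frac{r_t(x,y_t)}{s_t(y_t)}. \tag{2}
$$

## 3. The Resampled-Convolution Filter

### 3.1. R-CF algorithm

For a kernel $K$ on $\mathbb R^k$, put $K_h(v)=h^{-k}K(v/h)$. The filter uses $n$ particles, a bandwidth $h_n>0$, and kernels $K^x$ on $\mathbb R^d$ and $K^y$ on $\mathbb R^q$. It starts from $p_0^n=p_0$. At time $t\ge1$ it proceeds as follows.

1. *Resampling.* Draw $\xi^1,\dots,\xi^n$ independently from $p^n_{t-1}$.
2. *Evolution.* With new independent noises, set $\tilde x^i=f_t(\xi^i,\varepsilon^i_t)$ and $\tilde y^i=g_t(\tilde x^i,\eta^i_t)$.
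3. *Estimation.* Set $p_t^n=u_n/z_n$, where

$$
u_n(x)=\frac1n\sum_{i=1}^nK^x_{h_n}(x-\tilde x^i)\,K^y_{h_n}(y_t-\tilde y^i),\qquad
z_n=\int u_n=\frac1n\sum_{i=1}^nK^y_{h_n}(y_t-\tilde y^i). \tag{3}
$$

If $z_n=0$, take $p^n_t=p_0$. Any other density would serve equally well.

The observations are held fixed, and "a.s." refers to the simulations. The runs for different $n$ are defined on one probability space and may depend on each other in any way.

### 3.2. Convergence properties

The assumptions common to all the results are:

- **(H1)** $K^x$ and $K^y$ are bounded probability densities.
- **(H2)** There is $M<\infty$ such that $\ell_t(y|x)\le M$ for all $t,x,y$.
- **(H3)** $h_n\to0$ and $nh_n^{d+q}/\log n\to\infty$.

**THEOREM 3.1 (a.s. $L_1$-convergence).** *Assume (H1)–(H3). Let $y_{1:T}$ be such that, for each $t\le T$,*

*(i) $s_t$ is positive and continuous at $y_t$;*

*(ii) for almost every $x$, the function $r_t(x,\cdot)$ is continuous at $y_t$.*

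*Then, for each $t\le T$,*

$$
\lim_{n\to\infty}\int|p_t^n(x)-p_t(x)|\,dx=0\qquad a.s. \tag{4}
$$

For observations produced by the model, no continuity is required.

**THEOREM 3.2 (almost all observations).** *Assume (H1)–(H3). For almost every $y_{1:T}$, under the law defined by (1), the convergence (4) holds for each $t\le T$.*

The proof also gives the exact condition that can take the place of (ii). Define the deterministic function

$$
\bar r^{\,n}_t(x)=\iint K^x(v)K^y(w)\,r_t(x-h_nv,\,y_t-h_nw)\,dv\,dw .
$$

**THEOREM 3.3 (necessary and sufficient condition).** *Assume (H1)–(H3), and (i) for each $t\le T$. Then (4) holds for each $t\le T$ if and only if, for each $t\le T$,*

$$
\lim_{n\to\infty}\|\bar r^{\,n}_t-r_t(\cdot,y_t)\|=0. \tag{5}
$$

### 3.3. Comments

Theorem 3.1 is Theorem 5.1 of (Rossi & Vila, 2006) with fewer restrictions on the filter. The kernels need not be symmetric or satisfy the Parzen–Rosenblatt decay condition. The hypothesis $nh_n^{2q}=O(n^\alpha)$, which the original proof uses as a lower bound, is dropped.

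Condition (ii) does not appear in the original statement, but the original proof relies on it. At every time step that proof applies Theorem 4.3 of the same paper. That theorem is deduced from Theorem 4.2, which requires continuity of the joint density at $(x,y_t)$, here for almost every $x$. This requirement implies (ii).

With (i) alone, the statement is false for a prescribed observation, as the example in Section B.4 shows. Under the hypotheses as printed, Theorem 3.2 gives the conclusion for almost all observations, and Theorem 3.3 gives it in every case where it is true up to time $T$.

## 4. Conclusion

Under a bounded likelihood, the almost sure convergence of the R-CF does not call for a comparison with an ideal sample. It is enough that the conditional mean of the unnormalized estimate depends linearly and boundedly on the previous estimate. The simulation error is then controlled by the usual bandwidth condition (H3) of kernel estimation, and regularity of the model matters only for the deterministic limit (5).

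## Appendix

## A. Two elementary lemmas

**LEMMA A.1 (Scheffé, 1947).** *If $\varphi_n$ and $\varphi$ are nonnegative integrable functions with $\varphi_n\to\varphi$ a.e. and $\int\varphi_n\to\int\varphi$, then $\|\varphi_n-\varphi\|\to0$.*

*Proof.* We have $\|\varphi_n-\varphi\|=2\int(\varphi-\varphi_n)^++\int\varphi_n-\int\varphi$, and $(\varphi-\varphi_n)^+\le\varphi$. Dominated convergence applies. $\square$

**LEMMA A.2 (Chernoff bound).** *Let $b_n>0$ be constants with $b_n(\log n)/n\to0$. For each $n$, let $\overline W_n$ be the average of $n$ random variables with values in $[0,b_n]$. Suppose that, conditionally on some $\sigma$-field $\mathcal F_n$, these variables are i.i.d. with mean $\mu_n$. Then*

$$
\frac{1+\overline W_n}{1+\mu_n}\longrightarrow1\qquad a.s.
$$

*Proof.* Let $|\lambda|\le1$. For $0\le w\le1$, convexity gives

$$
e^{\lambda w}\le1+(e^\lambda-1)w\le1+(\lambda+\lambda^2)w .
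$$

Hence each of the variables $W$ satisfies $\mathbb E[e^{\lambda W/b_n}|\mathcal F_n]\le e^{(\lambda+\lambda^2)\mu_n/b_n}$. By conditional independence,

$$
\mathbb E\,e^{nV_n/b_n}\le1,\qquad\text{where } V_n=\lambda(\overline W_n-\mu_n)-\lambda^2\mu_n .
$$

Markov's inequality gives $P(V_n>2b_n(\log n)/n)\le n^{-2}$. By the Borel–Cantelli lemma, $\limsup V_n\le0$ a.s. Taking $\lambda=\pm1/k$, we obtain a.s., for every integer $k\ge1$,

$$
\limsup_n\big(|\overline W_n-\mu_n|-\mu_n/k\big)\le0 .
$$

Therefore $|\overline W_n-\mu_n|/(1+\mu_n)\to0$ a.s. $\square$

## B. Proofs

### B.1. Proof of Theorem 3.1

We argue by induction on $t$, starting from $p_0^n=p_0$. Assume that $\|p^n_{t-1}-p_{t-1}\|\to0$ a.s. Write

$$
h=h_n,\qquad u=r_t(\cdot,y_t),\qquad z=\int u=s_t(y_t)>0,
$$

so that $p_t=u/z$. Let $\mathcal F_n$ be generated by the simulations of the $n$-particle filter up to time $t-1$. Given $\mathcal F_n$, the pairs $(\tilde x^i,\tilde y^i)$ are i.i.d. with law $(p^n_{t-1}Q_t)(dx)\,\ell_t(y|x)\,dy$.

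**Step 1: the conditional mean.** The conditional mean of $u_n(x)$ is $m_n(x)=(A_np^n_{t-1})(x)$, where

$$
(A_np)(x)=\iint K^x_h(x-x')\,K^y_h(y_t-y')\,\ell_t(y'|x')\,dy'\,(pQ_t)(dx').
$$

The operator $A_n$ is linear. Since $\ell_t\le M$ and the kernels integrate to one, $\|A_np\|\le M\|p\|$. By (2), $A_np_{t-1}=\bar r^{\,n}_t$. Thus

$$
\|m_n-\bar r^{\,n}_t\|\le M\,\|p^n_{t-1}-p_{t-1}\|\longrightarrow0\qquad a.s. \tag{6}
$$

Next, the triangle inequality gives

$$
\|\bar r^{\,n}_t-u\|\le\int K^y(w)\,\|r_t(\cdot,y_t-hw)-u\|\,dw+\int K^x(v)\,\|u(\cdot-hv)-u\|\,dv . \tag{7}
$$

The norm in the first integral tends to $0$ by (i), (ii) and Lemma A.1. It is at most $M+z$ for almost every $w$, because $s_t\le M$ a.e. by (2). The norm in the second integral tends to $0$ by continuity of translations in $L_1$, and is at most $2z$. Dominated convergence yields (5). Together with (6), this gives

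$$
\|m_n-u\|\longrightarrow0\qquad a.s. \tag{8}
$$

**Step 2: the simulation error.** The terms averaged in $u_n(x)$ and in $z_n$ are nonnegative and bounded by constant multiples of $h^{-d-q}$ and $h^{-q}$ respectively. By (H3), Lemma A.2 applies to $z_n$, and to $u_n(x)$ for each fixed $x$. The functions $u_n(x)$ and $m_n(x)$ are jointly measurable in $x$ and the outcome. By Fubini's theorem, almost surely,

$$
\frac{1+z_n}{1+\int m_n}\to1\qquad\text{and}\qquad\frac{1+u_n(x)}{1+m_n(x)}\to1\quad\text{for almost every }x. \tag{9}
$$

**Step 3: conclusion.** Fix an outcome for which (8) and (9) hold. Then $\int m_n\to z$, so $z_n\to z>0$.

By (8), every subsequence has a further subsequence along which $m_n\to u$ a.e. Along it, $u_n\to u$ a.e. by (9), and so $p_t^n=u_n/z_n\to p_t$ a.e. As these are probability densities, Lemma A.1 gives $\|p_t^n-p_t\|\to0$ along this further subsequence. The first subsequence was arbitrary, so the whole sequence converges. $\square$

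### B.2. Proof of Theorem 3.2

In B.1, conditions (i) and (ii) served only to ensure that $0<z<\infty$ and that the first integral in (7) tends to $0$. Given $y_{1:t-1}$, the observation $y_t$ has density $s_t$, so $0<z<\infty$ with probability one. It remains to treat the integral for Lebesgue-almost every $y_t$.

Let $(\psi_k)$ be a dense sequence in $L_1(\mathbb R^d)$. Apply Lebesgue's differentiation theorem to each of the locally integrable functions $y\mapsto\|r_t(\cdot,y)-\psi_k\|$. For almost every $y_t$, every $k$ and every $R>0$, the triangle inequality then gives

$$
\limsup_{h\to0}\int_{|w|\le R}\|r_t(\cdot,y_t-hw)-u\|\,dw\le2\,\mathrm{vol}\{|w|\le R\}\,\|u-\psi_k\| .
$$

Taking the infimum over $k$ shows that the left side is $0$. Since $K^y$ is bounded, the upper limit of the first integral in (7) is at most $(M+z)\int_{|w|>R}K^y$. Now let $R\to\infty$.

For almost every $y_{1:T}$ this holds at all times $t\le T$, and the induction of B.1 applies. $\square$

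### B.3. Proof of Theorem 3.3

Sufficiency was proved in B.1, where (ii) was used only to obtain (5).

Conversely, suppose that (4) holds at times $t-1$ and $t$. Fix an outcome at which both limits hold, together with (9). Then (6) holds too. By (i) and dominated convergence,

$$
\int\bar r^{\,n}_t=\int K^y(w)\,s_t(y_t-hw)\,dw\longrightarrow z .
$$

Hence $\int m_n\to z$ by (6), and $z_n\to z$ by (9). It follows that $u_n=z_np_t^n\to u$ in $L_1$. The argument of Step 3, with $u_n$ and $m_n$ exchanged, gives $m_n\to u$ in $L_1$. By (6), this is (5). $\square$

### B.4. Condition (i) alone does not suffice

Take $d=q=T=1$, standard Gaussian kernels $K^x=K^y=K$, and $h_n=n^{-1/5}$. Let $x_1=x_0$ be uniform on $[-1,1]$. Put $\phi(y)=\cos(\log|y|-\pi/4)$ for $0<|y|\le1$, and $\phi=0$ elsewhere. Since $\int_0^1y^{\mathrm i}\,dy=e^{-\mathrm i\pi/4}/\sqrt2$, we have $\int\phi=0$. Therefore

$$
\ell_1(y|x)=\tfrac12\big(1+\operatorname{sgn}(x)\,\phi(y)\big)\mathbf 1_{\{|y|\le1\}}
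$$

is a likelihood bounded by $1$, and $s_1=\frac12$ on $[-1,1]$. At $y_1=0$, all the printed hypotheses of Theorem 5.1 of (Rossi & Vila, 2006) are satisfied, with $nh_n^{2q}=n^{3/5}$. However,

$$
4\int_0^\infty\bar r^{\,n}_1(x)\,dx=1+\int K(w)\phi(h_nw)\,dw+o(1)=1+\operatorname{Re}\big(c\,e^{\mathrm i\log h_n}\big)+o(1),
$$

where

$$
c=e^{-\mathrm i\pi/4}\int K(w)|w|^{\mathrm i}\,dw=e^{-\mathrm i\pi/4}\,\frac{2^{\mathrm i/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+\mathrm i}2\Big)\ne0 .
$$

Since $\log h_n\to-\infty$ with increments tending to $0$, this expression has no limit. So $\bar r^{\,n}_1$ does not converge in $L_1$, and (4) fails by Theorem 3.3.

No other version of $p(\cdot\,|y_1=0)$ repairs this. Indeed, replacing $r_1(\cdot,0)$ by one half of any probability density changes neither $s_1$ nor $\bar r^{\,n}_1$. $\square$
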